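\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Asynchronous SVRG\\ in Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huo and Huang proved that asynchronous stochastic variance reduced gradient descent (AsySVRG) converges at rate $O(1/T)$ on smooth non-convex finite sums, with either shared or distributed memory. We give one short proof for both architectures. It bounds every gradient error in an epoch by the total movement of the coordinates during that epoch. The proof needs no Lyapunov function, no unbiasedness of the gradients and no bound on the delays within an epoch, and it improves the constant. For distributed memory the conclusion holds for every run. A second short argument recovers their bounds for general learning rates and epoch lengths.
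\end{abstract}

\section{Introduction}

Large learning problems are often solved by workers that update a common parameter vector without waiting for each other. The vector is either stored in the shared memory of one machine \cite{hogwild} or held by a server. In both cases a gradient may be out of date when it is applied. On smooth non-convex problems, asynchronous stochastic gradient descent nevertheless converges at rate $O(1/\sqrt T)$ \cite{lian}.

Variance reduction gives a better rate for finite sums. The serial SVRG method \cite{svrg} attains $O(1/T)$ without convexity \cite{ah,reddi16}, and Huo and Huang \cite{hh} extended this rate to both asynchronous architectures. Their proof first compares the delayed gradient with an undelayed one, as in \cite{reddi15}. It then builds the Lyapunov function of \cite{reddi16}, and finally estimates the recursively defined coefficients of that function. Other analyses of non-convex AsySVRG are given in \cite{fanglin,zhao}.

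Our starting point is that, with the parameters of the main theorems of \cite{hh}, the learning rates applied to a coordinate during one epoch add up to at most $1/(6L)$ on average. So little movement takes place that it does not matter which updates a worker has missed, or which samples it uses. To make this precise we add up the absolute values of all updates in the epoch, coordinate by coordinate. The resulting vector dominates the displacement of every point that a worker can read, so it controls staleness and sampling error together.

The rest of the proof uses a known device. One keeps the negative term $-\|v_t\|^2$ in the descent inequality and lets it absorb the accumulated error. We take this from the analysis of SARAH \cite[Lemma 1]{sarah}. Jiang, Yu and Li \cite{jiang} use it for a delayed recursive estimator with full-vector updates, and theirs is the closest argument we know. They treat sampling error and missing updates separately, and also observe that the epoch length caps the effect of delay. For serial SVRG, analyses without the Lyapunov function appear in \cite{ah,lili}.

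The contributions of this paper are the following.
\begin{itemize}
\item We prove the main results of \cite{hh}, their Theorems 2 and 4, under weaker assumptions and with the explicit constant $\sigma=u_0/2$. The whole argument is in Appendices \ref{app:lem} and \ref{app:main}.
\item We recover their general-parameter bounds, Theorems 1 and 3 of \cite{hh}, with a better constant, by summing one geometric series. Here we keep two conditions that their proofs assume but their statements omit. Appendix \ref{app:const} shows that neither can be dropped in general.
\end{itemize}

\section{Notation}

The objective is
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb{R}^d .
\]
We write $\|\cdot\|$ for the Euclidean norm, and $|x|$ for the vector of absolute values of the entries of $x$. The algorithm starts at $x^0$ and runs $S$ epochs of $m\ge1$ iterations, so $T=Sm$. The learning rate is $\eta>0$ and the mini-batch size is $b$. Iterate $t$ of epoch $s+1$ is $x_t^{s+1}$, and we drop the superscript inside a fixed epoch. Convergence is measured by
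\[
\mathcal G_T=\frac1T\sum_{s=0}^{S-1}\sum_{t=0}^{m-1}\|\nabla f(x_t^{s+1})\|^2 .
\]

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f$ is finite.
\end{assumption}

Assumption \ref{as:smooth} is in force throughout. The remaining assumptions of \cite{hh} are needed only for long epochs and are stated there.

\section{Asynchronous SVRG for Shared-memory Architecture}

\subsection{Algorithm Description}

An epoch begins at a snapshot $x_0$, where $\nabla f(x_0)$ is computed. For $t=0,\dots,m-1$, a worker uses samples $i_{t,1},\dots,i_{t,b}$ and performs the update
\begin{equation}\label{eq:update}
v_t=\nabla f(x_0)+\frac1b\sum_{r=1}^b\bigl(\nabla f_{i_{t,r}}(\hat x_{t,r})-\nabla f_{i_{t,r}}(x_0)\bigr),
\qquad x_{t+1}=x_t-\eta P_tv_t .
\end{equation}
The next epoch begins at $x_m$. The point read for sample $r$ may miss some updates of the current epoch:
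\begin{equation}\label{eq:read}
\hat x_{t,r}=x_t-\sum_{j\in J_{t,r}}(x_{j+1}-x_j),\qquad J_{t,r}\subseteq\{0,\dots,t-1\}.
\end{equation}

In the shared-memory algorithm of \cite{hh}, the matrix $P_t$ projects onto one coordinate, drawn uniformly after $v_t$ has been computed. We use only the following property:
\begin{equation}\label{eq:mask}
P_t\text{ is a diagonal $0$--$1$ matrix},\qquad \E[P_t\mid\text{the history up to and including }v_t]=pI ,
\end{equation}
where $0<p\le1$. Shared memory is the case $p=1/d$, and distributed memory will be the case $p=1$. The iterates take finitely many values, so all expectations below are finite.

\subsection{Convergence Analysis}

In the next two results, the samples $i_{t,r}$ and the sets $J_{t,r}$ may be chosen in any way, and may depend on each other and on the past.

\begin{lemma}\label{lem:error}
Let $h=L\eta pm$. In every epoch of \eqref{eq:update}--\eqref{eq:mask},
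\[
\sum_{t=0}^{m-1}\E\|v_t-\nabla f(x_t)\|^2\le 8h(h+L\eta)\sum_{t=0}^{m-1}\E\|v_t\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
If $L\eta\le\frac13$ and $L\eta pm\le\frac16$, then the iteration \eqref{eq:update}--\eqref{eq:mask} satisfies
\begin{equation}\label{eq:rate}
\E\,\mathcal G_T\le\frac{2\,(f(x^0)-f^*)}{p\eta T}.
\end{equation}
\end{theorem}

Theorems 2 and 4 of \cite{hh}, which have $p=1/d$ and $p=1$ respectively, take $0<u_0<1$, $0<\alpha\le1$ and
\begin{equation}\label{eq:hh}
\eta=\frac{u_0b}{Ln^\alpha},\qquad m=\Bigl\lfloor\frac{n^\alpha}{6pu_0b}\Bigr\rfloor,\qquad
p\Delta^2<\min\Bigl\{\frac1{2u_0b},\ \frac{3-28u_0b}{28u_0^2b^2}\Bigr\},
\end{equation}
where $\Delta$ bounds the delay. The last condition forces $u_0b<3/28$, so $L\eta<\frac13$. The choice of $m$ gives $L\eta pm\le\frac16$. For shared memory, Theorem \ref{thm:main} therefore yields
\[
\E\,\mathcal G_T\le\frac{dLn^\alpha\,(f(x^0)-f^*)}{bT\sigma},\qquad \sigma=\frac{u_0}2 .
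\]
This is the rate of \cite[Theorem 2]{hh}. It does not involve $\Delta$, which is the sense in which \cite{hh} obtains linear speedup.

With these parameters, the guarantee for a whole epoch is that of one gradient step of size $p\eta m\le1/(6L)$. This explains why no statistical assumption on the samples is needed. Longer epochs do use such assumptions, and the next theorem covers them.

\begin{assumption}\label{as:random}
Given the earlier iterations and the points $\hat x_{t,1},\dots,\hat x_{t,b}$, the samples $i_{t,1},\dots,i_{t,b}$ are independent and uniform. Also, $J_{t,r}\subseteq\{t-\Delta,\dots,t-1\}$ for a fixed integer $\Delta\ge0$.
\end{assumption}

\begin{theorem}\label{thm:long}
Let Assumption \ref{as:random} hold, let $\beta>0$, and suppose that $D=pL^2\eta^2\Delta^2<\frac12$. Put
\[
a=L\eta+D,\qquad q=\frac{4pL^2\eta^2}{(1-2D)b},\qquad c=\frac{aq}{2\eta}\sum_{j=0}^{m-2}(1+p\eta\beta+q)^j .
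\]
Then the iteration \eqref{eq:update}--\eqref{eq:mask} satisfies \eqref{eq:rate} whenever
\begin{equation}\label{eq:cond}
\frac{a+\eta c}{1-2D}+\frac c\beta\le1 .
\end{equation}
\end{theorem}

In this notation, Theorems 1 and 3 of \cite{hh} define $c_m=0$ and
\begin{equation}\label{eq:gamma}
c_t=(1+p\eta\beta+q)\,c_{t+1}+\frac{aq}{2\eta},\qquad
\Gamma_t=\frac{p\eta}2\Bigl(1-\frac{4(a+2\eta c_{t+1})}{1-2D}\Bigr).
\end{equation}
They assert that $\E\,\mathcal G_T\le(f(x^0)-f^*)/(\gamma T)$ if $\gamma=\min_{0\le t<m}\Gamma_t>0$. Their proofs assume in addition that $D<\frac12$ and $c_{t+1}\le\beta/2$.

Now $c_1=c$ and $\gamma=\Gamma_0<p\eta/2$. Under those hypotheses the left side of \eqref{eq:cond} is below $\frac14+\frac12$. So Theorem \ref{thm:long} applies, and it gives their bound with $\gamma$ replaced by the larger number $p\eta/2$.

\section{Asynchronous SVRG for Distributed-memory Architecture}

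\subsection{Algorithm Description}

A server now holds the vector and reads and writes it atomically. A worker evaluates its gradients at earlier iterates of the epoch, and the server updates all coordinates:
\[
\hat x_{t,r}=x_{t-\tau_{t,r}},\qquad 0\le\tau_{t,r}\le t,\qquad x_{t+1}=x_t-\eta v_t .
\]
This is \eqref{eq:update}--\eqref{eq:mask} with $P_t=I$, $p=1$ and $J_{t,r}=\{t-\tau_{t,r},\dots,t-1\}$.

\subsection{Convergence Analysis}

Theorem \ref{thm:long} with $p=1$ covers \cite[Theorem 3]{hh}, as explained above. For short epochs we can also remove the expectation.

\begin{theorem}\label{thm:dist}
If $L\eta m\le\frac16$, then for every sequence of samples and delays the distributed algorithm satisfies
\[
\mathcal G_T\le\frac{2\,(f(x^0)-f^*)}{\eta T}.
\]
In particular, the parameters \eqref{eq:hh} with $p=1$ give
\[
\mathcal G_T\le\frac{Ln^\alpha\,(f(x^0)-f^*)}{bT\sigma},\qquad\sigma=\frac{u_0}2 .
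\]
\end{theorem}

Taking expectations gives the rate of \cite[Theorem 4]{hh}.

\section{Conclusion}

For the parameters of Huo and Huang, the $O(1/T)$ rate of AsySVRG follows from smoothness and one bound on the movement within an epoch, on both architectures. Random sampling and bounded delays enter our analysis only when epochs are longer, and there a scalar recursion suffices.

\appendix

\section{Proof of Lemma \ref{lem:error}}\label{app:lem}

\begin{proof}
Sums over $t$ run from $0$ to $m-1$. Let
\[
w=\sum_t|x_{t+1}-x_t|=\eta p\sum_t|v_t|+\eta\sum_t(P_t-pI)|v_t| .
\]
Each of $x_t-x_0$ and $\hat x_{t,r}-x_0$ is a sum of some of the increments $x_{j+1}-x_j$, so its norm is at most $\|w\|$. Hence
\begin{equation}\label{eq:key}
\|v_t-\nabla f(x_t)\|\le\|v_t-\nabla f(x_0)\|+\|\nabla f(x_0)-\nabla f(x_t)\|\le2L\|w\| .
\end{equation}
By \eqref{eq:mask}, the vectors $(P_t-pI)|v_t|$ are martingale differences, with second moments $p(1-p)\E\|v_t\|^2$. Use Cauchy--Schwarz for the first part of $w$ and orthogonality for the second:
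\[
\E\|w\|^2\le2\eta^2(p^2m+p)\sum_t\E\|v_t\|^2 .
\]
By \eqref{eq:key}, the sum to be bounded is at most $4L^2m\,\E\|w\|^2$. Finally, $8L^2\eta^2m(p^2m+p)=8h(h+L\eta)$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:dist}}\label{app:main}

\begin{proof}
Smoothness gives
\[
f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),P_tv_t\rangle+\tfrac12L\eta^2\|P_tv_t\|^2 .
\]
Take expectations using \eqref{eq:mask}, and sum over the epoch:
\begin{align}
\frac2{p\eta}\E[f(x_0)-f(x_m)]
&\ge\sum_t\E\bigl[2\langle\nabla f(x_t),v_t\rangle-L\eta\|v_t\|^2\bigr]\label{eq:descent}\\
&=\sum_t\E\bigl[\|\nabla f(x_t)\|^2+(1-L\eta)\|v_t\|^2-\|v_t-\nabla f(x_t)\|^2\bigr].\nonumber
\end{align}
The hypotheses give $8h(h+L\eta)\le\frac23\le1-L\eta$. By Lemma \ref{lem:error}, the right side is therefore at least $\sum_t\E\|\nabla f(x_t)\|^2$. Summing over the epochs and dividing by $T$ proves \eqref{eq:rate}.

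For Theorem \ref{thm:dist}, fix any sequence of samples and delays. Since $P_t=I$, the run is a deterministic instance of Theorem \ref{thm:main}, with $p=1$ and $L\eta\le L\eta m\le\frac16$.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}

The one-step estimates here are the usual ones \cite{reddi16,hh}. We apply them to partial sums, which removes the need for time-dependent weights.

\begin{proof}
Let $\bar v_t=\frac1b\sum_r\nabla f(\hat x_{t,r})$, the conditional mean of $v_t$ under Assumption \ref{as:random}. Put
\[
H=\sum_{t<m}\E\|\bar v_t\|^2,\qquad V_k=\sum_{t<k}\E\|v_t\|^2,\qquad X_k=\sum_{t<k}\E\|x_t-x_0\|^2\qquad(k\le m).
\]
A read misses at most $\Delta$ increments, and each increment can be missed in at most $\Delta$ iterations. Since $\E\|x_{j+1}-x_j\|^2=p\eta^2\E\|v_j\|^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:delay}
\sum_{t<k}\frac{L^2}b\sum_r\E\|\hat x_{t,r}-x_t\|^2\le DV_k .
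\end{equation}
In particular, $\sum_{t<m}\E\|\bar v_t-\nabla f(x_t)\|^2\le DV_m$. In the inner product in \eqref{eq:descent} we may replace $v_t$ by $\bar v_t$. Expanding it as before gives
\[
\frac2{p\eta}\E[f(x_0)-f(x_m)]\ge\sum_{t<m}\E\|\nabla f(x_t)\|^2+H-aV_m .
\]
It is therefore enough to show that $aV_m\le H$.

Conditional independence of the samples gives
\[
\E\|v_t\|^2\le\E\|\bar v_t\|^2+\frac{L^2}{b^2}\sum_r\E\|\hat x_{t,r}-x_0\|^2 .
\]
Split $\hat x_{t,r}-x_0$ at $x_t$ and use \eqref{eq:delay}. This yields $V_k\le H+\frac{2L^2}bX_k+2DV_k$, that is,
\begin{equation}\label{eq:V}
V_k\le\frac H{1-2D}+\frac q{2p\eta^2}X_k .
\end{equation}
Next, expanding the square and applying Young's inequality to the cross term gives
\[
\E\|x_{t+1}-x_0\|^2\le(1+p\eta\beta)\E\|x_t-x_0\|^2+\frac{p\eta}\beta\E\|\bar v_t\|^2+p\eta^2\E\|v_t\|^2 .
\]
Sum over $t<k$ and insert \eqref{eq:V}. For $1\le k<m$,
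\[
X_{k+1}\le(1+p\eta\beta+q)X_k+p\eta^2\Bigl(\frac1{\eta\beta}+\frac1{1-2D}\Bigr)H .
\]
Since $X_1=0$, the sum $X_m$ is at most the last term multiplied by $\sum_{j=0}^{m-2}(1+p\eta\beta+q)^j=2\eta c/(aq)$. Now \eqref{eq:V} with $k=m$ and condition \eqref{eq:cond} give
\[
aV_m\le\Bigl(\frac{a+\eta c}{1-2D}+\frac c\beta\Bigr)H\le H .\qedhere
\]
\end{proof}

\section{The Constants and Conditions of Huo and Huang}\label{app:const}

None of the proofs above depends on this appendix.

\paragraph{The lower bound on $\gamma$.}
Theorems 2 and 4 of \cite{hh} also record an intermediate estimate: under \eqref{eq:hh} with $\beta=2L$, the number $\gamma$ is at least a constant multiple of $p\eta$. We check this for completeness.

Put $\ell=L\eta\le u_0b<\frac3{28}$. Then \eqref{eq:hh} gives $D\le\ell/2$, so
\[
a\le\tfrac9{56},\qquad 1-2D\ge\tfrac{25}{28},\qquad q\le p\ell/2 .
\]
Since $p\ell m\le\frac16$, we have $qm\le\frac1{12}$ and $(p\eta\beta+q)m\le\frac5{12}$. Hence $2\eta c\le ae^{5/12}/12\le a/7$, and
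\[
\frac{4(a+2\eta c)}{1-2D}\le4\cdot\frac87\cdot\frac9{56}\cdot\frac{28}{25}<\frac56 .
\]
By \eqref{eq:gamma}, $\gamma\ge p\eta/12=\frac{u_0}{12}\cdot\frac{pb}{Ln^\alpha}$.

\paragraph{The condition $D<\frac12$ cannot be dropped.}
Take $f(x)=x^2/2$, $n=d=b=m=L=\Delta=1$ and $\eta=4$. Then $c_1=0$ and $\Gamma_0>0$. But each epoch multiplies $x$ by $-3$, so the iterates diverge from any $x^0\ne0$.

\paragraph{The condition $c_{t+1}\le\beta/2$ cannot be dropped.}
Take the distributed algorithm with $b=L=S=1$ and $\Delta=0$. For a large even $N$, let $m=N^2$ and $\eta=\beta=1/N$. Use the starting point $x^0=(1,0)$ and the two $1$-smooth functions
\[
f_\pm(y,z)=\frac{y^2}{2N}+\frac{z^2}4\pm\frac{yz}2 .
\]
Here $a=\eta$, $q=4/m$ and $2\eta c\le4e^5\eta$, so $\gamma\ge\eta/4$ for large $N$. Since $f(x^0)-f^*=1/(2N)$, the bound without the condition would give $\E\,\mathcal G_T\le2/N^2$.

On the other hand, $v_t=\nabla f(x_t)\pm\frac12(z_t,\,y_t-1)$ with a fresh uniform sign. Thus $\E y_t=(1-1/m)^t\le\frac23$ for $t\ge m/2$, and for these $t$,
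\[
\E z_{t+1}^2=(1-\eta/2)^2\,\E z_t^2+\frac{\eta^2}4\E(1-y_t)^2\ge(1-\eta)\E z_t^2+\frac{\eta^2}{36}.
\]
It follows that $\E z_t^2\ge\eta/72$ for $t\ge m/2+N$, which covers at least a quarter of the epoch. As $\|\nabla f(x_t)\|^2\ge z_t^2/4$, we obtain $\E\,\mathcal G_T\ge1/(1152N)$. This exceeds $2/N^2$ for large $N$.

\end{document}
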